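# Multiclass Boosting Beyond the Plurality Vote

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study boosting with $n$ classes and $T$ calls to a weak learner that has a known edge $\gamma$ on every distribution over example-label pairs. For $\gamma$ bounded away from $1/2$, we determine the smallest training error $\epsilon$ that can be guaranteed on all training sets, up to a factor polylogarithmic in $n/\epsilon$. We do so both for arbitrary ways of combining the weak hypotheses and for rules that score each label by its own votes, such as weighted plurality. Each optimum is attained, within that factor, in time nearly linear in $n$.

The two optima differ. When $\gamma^2T\ge(\ln n)^2$, they are, up to such factors, $n^{1/2}(1-4\gamma^2)^{T/2}$ for scoring rules and $n^{\rho_*}(1-4\gamma^2)^{T/2}$ for arbitrary rules. Here $\rho_*<1/2$ solves an explicit equation and tends to $1/3$ as $\gamma\to0$. Thus the multiclass booster derived from Schapire's drifting game is not optimal among all boosters, which answers a question he posed. If a list of $k$ labels may be output, then for fixed $n>k$ and small $\gamma$, scoring rules lose a factor in the error exponent that approaches $4$ as $k$ grows.

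**Keywords:** boosting, multiclass classification, drifting games, lower bounds

## 1. Introduction

We ask how a boosting algorithm should combine its weak hypotheses when there are many classes. For two classes, Freund (1995) showed that a majority vote suffices: his boost-by-majority algorithm is optimal even among boosters with arbitrary final hypotheses. Schapire (2001) extended that algorithm to $n$ classes by means of a drifting game, and proved the resulting "OS" booster optimal among those that output a plurality vote. He left two questions about it open. Is it still optimal when the form of the final hypothesis is unrestricted? And can its running time, which is exponential in $n$, be reduced?

We answer the first question in the negative, and we find a booster that is optimal up to polylogarithmic factors. The model and the main theorem are given in Section 2. As in Schapire's work, the edge is known, performance is measured by training error, and the lower bounds require a large training set.

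In Section 3, we give a plurality booster that runs in time linear in $n$. It does not implement OS exactly, but our lower bounds show that it matches the guarantee of OS up to a logarithmic factor.

In Section 4, we present our main algorithm, called "NC" for "nominate and confirm." Its final hypothesis reads the weak hypotheses in order, nominates promising labels, and judges each nominee by the votes it receives afterwards. The training error of NC is at most
$$\frac{16}{1-2\gamma}\;n^{\rho_*}(1-4\gamma^2)^{T/2},\qquad \rho_*=\tfrac13+O(\gamma^2).$$
The best earlier explicit bound we know of in this model is $\sqrt{n-1}\,(1-4\gamma^2)^{T/2}$, for AdaBoost.MH (Schapire & Singer, 1999).

In Section 5, we prove that no booster can do substantially better than NC with its parameter tuned. We also prove that the bound of Section 3 cannot be substantially improved by any rule that scores each label from its own votes, even with nonlinear, label-dependent scores fitted after the last round. Section 6 compares the two optima. Section 7 shows that, when the output is a list of labels, a gap in the error exponent appears already with three classes.

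The closest earlier work after Schapire's is that of Mukherjee and Schapire (2013), who use drifting games to optimize plurality votes under a family of multiclass weak learning conditions. Wang and Kohn (2022) solve several one-dimensional drifting games asymptotically. Brukhim et al. (2023) and Bressan et al. (2024) study other weak learning conditions, and Zou and Xu (2026) analyze a factorized form of AdaBoost.MH. Alon et al. (2021) obtain faster binary boosting from rules other than voting, but rely on a base class of bounded VC dimension. We assume nothing about the weak hypotheses except their edge.

We borrow three ideas from information theory. The function $G$ below has the form of Gallager's (1965) exponent. Confirming a tentative decision goes back at least to Yamamoto and Itoh (1979). Our two-phase lower bound is modeled on the straight-line bound of Shannon, Gallager and Berlekamp (1967). In those settings the party who knows the message wants it decoded, whereas our weak learner wants to conceal the label.

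## 2. The multiclass game

There are $m$ examples $(x_i,y_i)$ with labels in $Y=\{1,\dots,n\}$, where $n\ge2$. Fix an edge $0<\gamma<1/2$, and write
$$p=\tfrac12-\gamma,\quad q=\tfrac12+\gamma,\quad \delta=2\gamma,\quad \lambda=\ln\frac qp,\quad \kappa=2\sqrt{pq},\quad \Lambda=\sqrt{1+\gamma^2T}.$$
Note that $\kappa=\sqrt{1-4\gamma^2}\le e^{-2\gamma^2}$ and $4\gamma\le\lambda\le2\gamma/p$.

On round $t=1,\dots,T$, the booster chooses a distribution $D_t$ over pairs $(i,\ell)$ of an example and a label. The weak learner returns $h_t:X\times Y\to[-1,+1]$. We call $v_t(x,\ell)=(1+h_t(x,\ell))/2$ the *vote* for $\ell$. The *error* $e_t(i,\ell)$ is $v_t(x_i,\ell)$ if $\ell\ne y_i$, and $1-v_t(x_i,\ell)$ if $\ell=y_i$. The weak learner must ensure that
$$\sum_{i,\ell}D_t(i,\ell)\,e_t(i,\ell)\le p.\tag{1}$$
For binary votes, this is the multiclass condition of Schapire (2001). Our upper bounds allow all votes in $[0,1]$ and our lower bounds use only binary votes. The results therefore hold for binary, abstaining and confidence-rated weak hypotheses alike.

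The votes on an instance $x$ form a table $V$ with $T$ rows and one column $V_\ell$ per label. The final hypothesis applies a *rule*, which is any function from tables to labels. The booster may choose its rule after the last round. A *scoring rule* has the form
$$V\mapsto\arg\max_\ell f_\ell(V_\ell),\tag{2}$$
where the $f_\ell$ are arbitrary real functions and ties are broken by a fixed order on labels. Every weighted plurality vote is a scoring rule.

Let $\mathrm{err}(n,T)$ be the infimum of the training errors that a booster can guarantee on all training sets against all weak learners. For randomized boosters we use the expected training error. Define $\mathrm{err}_{\rm sc}(n,T)$ in the same way for boosters that output scoring rules.

Our bounds are expressed through the functions
$$\mu(u)=q^{1-u}p^u+p^{1-u}q^u=\kappa\cosh\big((\tfrac12-u)\lambda\big),\qquad G(\rho)=\mu\Big(\frac{\rho}{1+\rho}\Big)^{1+\rho}.\tag{3}$$

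**Lemma 1.** *The function $G$ is strictly decreasing on $[0,1]$, and $e^{-\rho\delta\lambda}\le G(\rho)<\mu(\rho)$ for $0<\rho\le1$. The solution $\rho_*$ of $G(\rho_*)=\kappa$ in $[0,1]$ satisfies $1/3<\rho_*<1/2$ and $\rho_*=1/3+O(\gamma^2)$.*

**Proof:** Monotonicity holds because $\mu$ decreases strictly on $[0,1/2]$ from $\mu(0)=1$. Let $U$ equal $p/q$ with probability $q$, and $q/p$ otherwise. Then $\mu(u)=\mathrm E[U^u]$ and $\mathrm E[\ln U]=-\delta\lambda$, so both bounds on $G$ follow from Jensen's inequality.

With $z=\lambda/2$ we have $\kappa=1/\cosh z$, and hence
$$\ln\frac{G(\rho)}\kappa=(1+\rho)\ln\cosh\Big(\frac{1-\rho}{1+\rho}z\Big)-\rho\ln\cosh z .$$
This is negative at $\rho=1/2$ by strict convexity of $\ln\cosh$. It is positive at $\rho=1/3$ because $\cosh^4(z/2)=(1+\cosh z)^2/4>\cosh z$. Finally, it equals $z^2(1-3\rho)/(2+2\rho)+O(z^4)$. □

Define
$$\Psi=\min_{0\le\rho\le\rho_*}n^\rho G(\rho)^T,\qquad \Psi_{\rm sc}=\min_{0\le\rho\le1/2}n^\rho\mu(\rho)^T.\tag{4}$$
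From now on we fix $\gamma_0<1/2$ and assume $\gamma\le\gamma_0$. The letters $c$ and $C$ denote positive constants that depend only on $\gamma_0$ and may change from line to line. The following is our main result.

**Theorem 2.** *For all $n\ge2$, $T\ge1$ and $0<\gamma\le\gamma_0$,*
$$c\Lambda^{-3}\,\Psi\le\mathrm{err}(n,T)\le C\Lambda\,\Psi\qquad\text{and}\qquad c\Lambda^{-2}\,\Psi_{\rm sc}\le\mathrm{err}_{\rm sc}(n,T)\le\Psi_{\rm sc}.$$
*Both upper bounds are attained by deterministic boosters that use $O(mnT\log n)$ operations on real numbers.*

Both $\Psi$ and $\Psi_{\rm sc}$ are at most $\sqrt n\,e^{-2\gamma^2T}$. So $\Lambda^2\le1+\ln(n/\Psi)$, and likewise for $\Psi_{\rm sc}$. The gaps in the theorem are thus polylogarithmic, uniformly as $\gamma\to0$.

## 3. Boosting with a plurality vote

All our upper bounds use the potential argument of Freund (1995) and Schapire (2001), in the following form. When discussing a single example, we drop the index $i$ and write $y$ for its label.

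**Lemma 3.** *Let $\Phi_t\ge0$ be a function of the label and the first $t$ rows of the table, with $\Phi_0$ constant, and let $g>0$. Suppose there are weights $w_t(\ell)\ge0$, determined by the label and the first $t-1$ rows, such that for every choice of row $t$,*
$$\Phi_t\le g\,\Phi_{t-1}+\sum_\ell w_t(\ell)\,(e_t(\ell)-p).\tag{5}$$
*Suppose also that $\Phi_T\ge1$ whenever the rule errs. Then the booster that makes $D_t$ proportional to these weights has training error at most $g^T\Phi_0$.*

**Proof:** Sum Eq. (5) over the examples. By Eq. (1), the weighted terms have a nonpositive sum. (If all weights vanish, any $D_t$ will do.) So the average potential after $T$ rounds is at most $g^T\Phi_0$, and it bounds the training error. □

We will also use the fact that, by convexity, for $u\ge0$ and $e\in[0,1]$,
$$(q/p)^{u(2e-1)}\le\mu(u)+2\sinh(u\lambda)\,(e-p).\tag{6}$$

**Theorem 4.** *For every $\rho\in[0,1/2]$, there is a booster using $O(mnT)$ operations whose plurality vote has training error at most $n^\rho\mu(\rho)^T$, even if ties count as errors.*

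**Proof:** Let $Z_t(\ell)=n^{-1}(q/p)^{h_1(x,\ell)+\dots+h_t(x,\ell)}$, and let
$$\Phi_t=(1-\rho)Z_t(y)^{-\rho}+\rho\sum_{\ell\ne y}Z_t(\ell)^{1-\rho}.$$
Then $\Phi_0\le n^\rho$. Apply Eq. (6) to the first term with $u=\rho$, and to the others with $u=1-\rho$. Since $\mu(1-\rho)=\mu(\rho)$, this gives Eq. (5) with $g=\mu(\rho)$. If the vote errs, then $Z_T(\ell)\ge Z_T(y)$ for some $\ell\ne y$, and $\Phi_T\ge1$ by the weighted inequality of arithmetic and geometric means. □

For $\rho=1/2$, this is essentially AdaBoost.MH with a fixed step size.

## 4. The algorithm and its analysis

Fix $0<\rho\le\rho_*$. Put $s=1/(1+\rho)$ and $g=G(\rho)=\mu(s)^{1/s}$, so that $s>2/3$ and $g\ge\kappa$. The algorithm uses the constants
$$\theta=\frac{p^2}9,\qquad\beta=\sqrt{2\rho\theta},\qquad b=2\rho\,\mu(s)^\rho\sinh(s\lambda),\qquad d=2\mu(s)^\rho\sinh((1-s)\lambda)$$
and the affine function
$$K(r,v)=g+b(r-p)-d(v-q).\tag{7}$$

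The rule output by NC is shown in figure 1. It keeps a distribution $\pi$ over a *pool* of labels. The effect of a vote on $\pi$ depends on the average vote $r$ in the pool, so a label is not judged by its own column alone. A label whose share becomes large leaves the pool, and is then tested on its later votes.

> **initialize:** the pool is $Y$, $\pi$ is uniform, and there are no nominees
>
> **for** $t=1,\dots,T$:
>
> 1. While the heaviest label $\ell$ in the pool has $\pi(\ell)>\theta$: move $\ell$ to the end of the list of nominees, set $S(\ell)=\beta$, and renormalize $\pi$ on what remains of the pool. Break ties by label order.
> 2. Multiply $S(\ell)$ by $(q/p)^{v_t(\ell)-1/2}$ for each nominee $\ell$. If the pool is nonempty, let $r=\sum_\ell\pi(\ell)v_t(\ell)$, multiply each $\pi(\ell)$ by $K(r,v_t(\ell))^{-1/\rho}$, and renormalize.
>
> **output** the earliest nominee with $S(\ell)\ge1$, or label $1$ if there is none

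*Figure 1.* The final hypothesis of NC, evaluated on one instance.

The analysis rests on a concavity property. The function $M$ below is clearly concave, but we need a power of it greater than one to be concave too.

**Lemma 5.** *For $1/2\le s<1$, let $M(r,v)=r^{1-s}v^s+(1-r)^{1-s}(1-v)^s$. Then $M^{1/s}$ is concave on $[0,1]^2$.*

**Proof:** By continuity, it suffices to differentiate twice along a line at an interior point. Regard $(r_1,r_0)=(r,1-r)$ and $(v_1,v_0)=(v,1-v)$ as distributions on $\{0,1\}$, and let $w_j=r_j^{1-s}v_j^s/M$. Let $A_j=r_j'/r_j$ and $B_j=v_j'/v_j$, where primes denote derivatives along the line. Then
$$M'/M=\mathrm E_w[(1-s)A+sB],\qquad M''/M=-s(1-s)\,\mathrm E_w[(A-B)^2].$$
The odds of $w$ lie between those of $r$ and $v$, so $w=\tau v+(1-\tau)r$ for some $\tau\in[0,1]$. Since $\mathrm E_r[A]=\mathrm E_v[B]=0$,
$$M'/M=(1-s)\tau\,\mathrm E_v[A-B]-s(1-\tau)\,\mathrm E_r[A-B].$$
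As $1-s\le s$, this gives $|M'/M|\le s\,\mathrm E_w|A-B|$. Hence $(M'/M)^2\le s^2\,\mathrm E_w[(A-B)^2]$, and
$$(M^{1/s})''=\frac{M^{1/s}}s\left[\frac{M''}M+\frac{1-s}s\Big(\frac{M'}M\Big)^2\right]\le0.\qquad\square$$

**Lemma 6.** *The function $K$ is positive on $[0,1]^2$. For any distribution $\pi$ and votes $v(\ell)\in[0,1]$ with $r=\sum_\ell\pi(\ell)v(\ell)$,*
$$\sum_\ell\pi(\ell)\,K(r,v(\ell))^{-1/\rho}\le1.$$
*Moreover,*
$$b\theta\le d\qquad\text{and}\qquad2b\delta\sqrt\theta\le1-g.\tag{8}$$

**Proof:** The minimum of $K$ is $K(0,1)=K(p,1)-bp$. A direct computation gives $K(p,1)=\mu(s)^\rho(p/q)^{1-s}$, while $bp<\rho q\,\mu(s)^\rho(p/q)^{1-s}$. So $K>0$.

Differentiation shows that $K$ is the tangent plane of $M^{1/s}$ at $(p,q)$. Thus $M^{1/s}\le K$ by Lemma 5. Write $K_j=K(r,j)$. By convexity in $v(\ell)$, the sum in the lemma is at most
$$Z=rK_1^{-1/\rho}+(1-r)K_0^{-1/\rho}.$$
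Let $N=rK_1^{-1-1/\rho}+(1-r)K_0^{-1-1/\rho}$ and $a=rK_1^{-1-1/\rho}/N$. Then $K(r,a)=aK_1+(1-a)K_0=Z/N$. Since $s(1+1/\rho)=1/\rho$, we also have $M(r,a)^{1/s}=Z^{1/s}/N$. Therefore $Z^{1/s}\le Z$, which means $Z\le1$.

For the first part of Eq. (8),
$$\frac bd=\frac{\rho\sinh(s\lambda)}{\sinh((1-s)\lambda)}\le\frac{\sinh(s\lambda)}{s\lambda}\le e^\lambda\le\frac1p\le\frac1\theta.$$
For the second, $b\le2\rho s\sinh\lambda=(1-s)\delta/(pq)$, and
$$1-g\ge1-\mu(s)=(q^s-p^s)(q^{1-s}-p^{1-s})\ge s(1-s)\delta^2/q.$$
Hence $b\delta/(1-g)\le1/(sp)\le3/(2p)=1/(2\sqrt\theta)$. □

We can now describe the booster. It runs figure 1 on every training example as the weak hypotheses arrive. For an example with label $y$, call a nominee a *rival* if it was nominated while $y$ was still in the pool and it is not $y$ itself. After step 1 of round $t$, the booster makes $D_t$ proportional to the weights
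$$w_t(\ell)=\begin{cases}2\sinh(\lambda/2)\,S(\ell)&\text{if $\ell$ is a rival}\\ 2\sinh(\lambda/2)/S(y)&\text{if $\ell=y$ is a nominee}\\ (2/\beta)\,\pi(y)^{-\rho}\,b\,\pi(\ell)&\text{if $\ell\ne y$ and both are in the pool}\\ (2/\beta)\,\pi(y)^{-\rho}\,(d-b\,\pi(y))&\text{if $\ell=y$ is in the pool}\\ 0&\text{otherwise.}\end{cases}$$
These are nonnegative by Eq. (8), since every share is at most $\theta$ after step 1. If the pool is sorted once per round, each example costs $O(n\log n)$ operations per round.

**Theorem 7.** *For $0<\rho\le\rho_*$, the training error of NC against any weak learner satisfying Eq. (1) is at most*
$$\frac{3\sqrt2}{p\sqrt\rho}\;n^\rho G(\rho)^T.$$
*For $\rho=\rho_*$, this is at most $(8/p)\,n^{\rho_*}\kappa^T$.*

**Proof:** We apply Lemma 3 with the potential
$$\Phi=\sum_{\text{rivals }\ell}S(\ell)+\begin{cases}(2\pi(y)^{-\rho}-1)/\beta&\text{if $y$ is in the pool}\\ 1/S(y)&\text{if $y$ is a nominee.}\end{cases}$$
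Initially $\Phi\le2n^\rho/\beta=3\sqrt2\,n^\rho/(p\sqrt\rho)$.

If the rule errs, then at the end $y$ is in the pool, or $S(y)<1$, or some rival has $S(\ell)\ge1$. Since $\beta\le1$, we have $\Phi\ge1$ in each case.

Next, step 1 never increases $\Phi$. When $y$ is nominated, its term changes from at least $1/\beta$ to exactly $1/\beta$, and later nominations have no effect. When a rival $\ell$ is nominated, a new term $\beta$ appears. However, $\pi(y)^{-\rho}\ge1$ is then multiplied by $(1-\pi(\ell))^\rho\le1-\rho\theta$, so the term of $y$ falls by at least $2\rho\theta/\beta=\beta$.

It remains to check Eq. (5) for step 2, one term at a time. The term of a rival, or of $y$ once nominated, is multiplied by $(q/p)^{e-1/2}$, where $e$ is the error on that label. Eq. (6) with $u=1/2$ gives the required bound, because $\mu(1/2)=\kappa\le g$.

Suppose finally that $y$ is in the pool. By Lemma 6, renormalizing can only increase its share. So $\pi(y)^{-\rho}$ is multiplied by at most
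$$K(r,v_t(y))=g+b\delta\,\pi(y)+b\sum_{\ell\ne y}\pi(\ell)(e_t(\ell)-p)+(d-b\,\pi(y))(e_t(y)-p).$$
The last two terms produce exactly the weights used by the booster. For the first two, $\pi(y)^{1-\rho}\le\sqrt\theta$ since $\rho<1/2$, and so Eq. (8) gives
$$2\pi(y)^{-\rho}\big(g+b\delta\,\pi(y)\big)-1\le2g\,\pi(y)^{-\rho}+(1-g)-1=g\,\big(2\pi(y)^{-\rho}-1\big).$$
This proves Eq. (5). The last claim of the theorem follows from $\rho_*>1/3$. □

The upper bounds of Theorem 2 now follow. The one for scoring rules is Theorem 4. For the other, let $\rho$ attain the minimum defining $\Psi$. If $\rho\ge\Lambda^{-2}$, apply Theorem 7. Otherwise Lemma 1 gives $\Psi\ge e^{-\rho\delta\lambda T}\ge c$, and any booster meets the bound.

## 5. Lower bounds

### 5.1. Vote processes

A *vote process* is a joint distribution of a label $y$ and a binary table $V$ in which each error $e_t(\ell)$ has conditional mean at most $p$, given $y$ and the earlier rows. The next lemma adapts the random adversaries of Freund (1995) and Schapire (2001).

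**Lemma 8.** *Suppose every rule in a class errs with probability at least $\epsilon$ under some vote process. Then no booster whose rule lies in that class can guarantee training error less than $\epsilon$ on all training sets.*

**Proof:** Fix a small $\alpha>0$, and choose $\xi>0$ with $T\exp(-2\alpha^2p^2/\xi)\le\alpha$. Take $m$ distinct instances, and draw the pairs $(y_i,V^i)$ independently from the process.

On round $t$, let $a_i=\sum_\ell D_t(i,\ell)$. The weak learner marks every example with $a_i>\xi$, and marks each other example independently with probability $\alpha$. Marked examples receive an error-free row. Every other example $i$ receives row $t$ of $V^i$.

Condition on the labels, the earlier rows of all the $V^i$, the earlier marks and the booster's randomness. The contributions of the examples to the left side of Eq. (1) are then independent, with total mean at most $(1-\alpha)p$. The contribution of example $i$ lies in $[0,a_i]$ and vanishes if $a_i>\xi$. The remaining examples have $\sum a_i^2\le\xi$. By Hoeffding's inequality (1963), Eq. (1) fails with probability at most $\exp(-2\alpha^2p^2/\xi)$. If it would fail, the weak learner returns an error-free hypothesis instead.

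The expected fraction of examples whose final table differs from $V^i$ is at most $T\alpha+T/(\xi m)+\alpha$. The pairs $(y,V)$ range over a finite set, so their empirical distribution converges to the process in expected total variation. This convergence controls all rules at once. For large $m$, the expected training error is therefore at least $\epsilon-(T+3)\alpha$, and some fixed outcome of our random choices does at least as well. Now let $\alpha\to0$. □

The same construction also limits generalization. If a fresh instance receives an independent draw $(y,V)$, then its label is independent of everything else given $V$. No learning algorithm can then predict it better than the best rule does.

We need one estimate for sums of independent bits. We use the fact that such a sum has a unimodal distribution, with a mode within distance $1$ of its mean (Darroch, 1964).

**Lemma 9.** *If $U$ is a sum of at most $T$ independent $\{0,1\}$-valued variables, then $\Pr[\,|U-\mathrm EU|\le2/\gamma\,]\ge1/(2\Lambda)$.*

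**Proof:** Let $u_0$ be such a mode, $w=\lceil1/\gamma\rceil$ and $w'=\max\{w,\lceil\sqrt T\rceil+1\}$. The variance is at most $T/4$, so $\Pr[|U-u_0|\le w']\ge3/4$ by Chebyshev's inequality. Since $\Pr[|U-u_0|=j]$ is nonincreasing for $j\ge1$, we get $\Pr[|U-u_0|\le w]\ge3w/(4w')$. Finally, $w'/w\le1+\gamma\sqrt T\le\sqrt2\Lambda$ and $w+1\le2/\gamma$. □

Let $P_a$ be the distribution on $\{0,1\}$ with mean $a$, and let $\mathrm{KL}(a\|a')$ be the relative entropy of $P_a$ with respect to $P_{a'}$. As $u$ goes from $0$ to $1/2$, the number $a_u=q^{1-u}p^u/\mu(u)$ decreases continuously from $q$ to $1/2$. Since $P_{a_u}=P_q^{1-u}P_p^u/\mu(u)$ pointwise,
$$(1-u)\,\mathrm{KL}(a_u\|q)+u\,\mathrm{KL}(a_u\|p)=-\ln\mu(u).\tag{9}$$
Also, if $U$ is a sum of $t\le T$ fair bits, then Lemma 9 gives
$$\sum_{\mathbf u\in\{0,1\}^t}\min\{P_q^{\otimes t}(\mathbf u),P_p^{\otimes t}(\mathbf u)\}=\kappa^t\,\mathrm E\big[e^{-\lambda|U-t/2|}\big]\ge c\,\kappa^t/\Lambda.\tag{10}$$

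### 5.2. Scoring rules

Fix $a\in[1/2,q]$. We define, in two ways, a distribution $J$ on pairs of bits $(u,v)$, a reference distribution $J'$, and a number $\Delta$.

- *Independent case.* Let $J=P_q\otimes P_p$, $J'=P_a\otimes P_a$ and $\Delta=\mathrm{KL}(a\|q)+\mathrm{KL}(a\|p)$.
- *Correlated case.* Let $\omega=\delta a(1-a)/(a-p)$. Put $J'(1,0)=J'(0,1)=\omega$, $J'(1,1)=a-\omega$ and $J'(0,0)=1-a-\omega$. Let $J(u,v)=J'(u,v)P_p(v)/P_a(v)$ and $\Delta=\mathrm{KL}(a\|p)$.

In the correlated case, $a\ge1/2$ implies $\omega\le1-a\le a$, so $J'$ is a distribution. Furthermore,
$$J(u=1)=\frac{(a-\omega)p}a+\frac{\omega q}{1-a}=p+\frac{\omega(a-p)}{a(1-a)}=q.$$
So in both cases $J$ has marginals $P_q$ and $P_p$, while $J'$ is symmetric with both marginals $P_a$.

Each $J$ defines a vote process. The label $y$ is uniform, and the rows are independent given $y$. In each row, $y$ receives a vote $u\sim P_q$, and the other labels receive conditionally independent votes drawn from $J(\cdot\mid u)$.

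**Lemma 10.** *In either case, every scoring rule applied to $t\le T$ rows of this process errs with probability at least*
$$c\Lambda^{-2}\min\{e^{-t\,\mathrm{KL}(a\|q)},\ n\,e^{-t\Delta}\}.$$

**Proof:** Call a column *typical* if its sum is within $4/\gamma$ of $at$. The logarithms of $P_q^{\otimes t}/P_a^{\otimes t}$ and $P_p^{\otimes t}/P_a^{\otimes t}$ are affine in the column sum, with slopes of size at most $2\lambda\le C\gamma$. So for typical columns $\mathbf u$ and $\mathbf v$,
$$P_q^{\otimes t}(\mathbf u)\asymp e^{-t\,\mathrm{KL}(a\|q)}P_a^{\otimes t}(\mathbf u),\qquad J^{\otimes t}(\mathbf u,\mathbf v)\asymp e^{-t\Delta}J'^{\otimes t}(\mathbf u,\mathbf v),\tag{11}$$
where $\asymp$ means that the ratio lies between $c$ and $C$.

Under $J'^{\otimes t}$, both columns are typical with probability at least $1/(4\Lambda^2)$. Indeed, by Lemma 9, the sum of $\mathbf v$ is within $2/\gamma$ of $at$ with probability at least $1/(2\Lambda)$. Given such a $\mathbf v$, the entries of $\mathbf u$ are independent, and the mean of their sum is also within $2/\gamma$ of $at$. A second use of Lemma 9 proves the claim.

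For $\ell\ne y$, say that $(\ell,\mathbf v)$ *beats* $(y,\mathbf u)$ if $f_\ell(\mathbf v)>f_y(\mathbf u)$, or if the scores are equal and the tie goes to $\ell$. Exactly one of the two pairs beats the other. Let $N$ count the labels $\ell\ne y$ such that $V_y$ and $V_\ell$ are typical and $(\ell,V_\ell)$ beats $(y,V_y)$. The rule errs if $N\ge1$. By Eq. (11),
$$\mathrm E[N]\ge\frac{c\,e^{-t\Delta}}n\sum_{y}\sum_{\ell\ne y}\ \sum_{\mathbf u,\mathbf v\text{ typical}}J'^{\otimes t}(\mathbf u,\mathbf v)\,\mathbf 1[(\ell,\mathbf v)\text{ beats }(y,\mathbf u)].$$
Exchanging $(y,\mathbf u)$ with $(\ell,\mathbf v)$ preserves $J'^{\otimes t}$ and complements the indicator. We may therefore replace the indicator by $1/2$, which gives $\mathrm E[N]\ge c\Lambda^{-2}ne^{-t\Delta}$.

Given $y$ and a typical column $V_y=\mathbf u$, the count $N$ is a sum of independent indicators. By Eq. (11), its conditional mean $\nu$ satisfies
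$$\nu\le\frac{C\,ne^{-t\Delta}P_a^{\otimes t}(\mathbf u)}{P_q^{\otimes t}(\mathbf u)}\le\bar\nu,\qquad\text{where }\ \bar\nu=C\,ne^{-t\Delta+t\,\mathrm{KL}(a\|q)}.$$
The conditional probability that $N\ge1$ is at least $1-e^{-\nu}\ge\nu/(1+\bar\nu)$. So the rule errs with probability at least $\mathrm E[N]/(1+\bar\nu)$, as required. □

**Proof of the lower bound on $\mathrm{err}_{\rm sc}$:** Use Lemmas 8 and 10 in the correlated case with $t=T$. Note that $\mathrm{KL}(a\|p)-\mathrm{KL}(a\|q)=(2a-1)\lambda$.

If $\ln n\ge\delta\lambda T$, take $a=q$. The minimum in Lemma 10 is then $1\ge\Psi_{\rm sc}$.

Otherwise, choose $a=a_u$ with $(2a-1)\lambda T=\ln n$. The two terms of the minimum are then equal, so they equal their geometric mean with weights $1-u$ and $u$. By Eq. (9), this mean is $n^u\mu(u)^T\ge\Psi_{\rm sc}$. □

### 5.3. Arbitrary rules

A rule that sees the whole table can use the correlations above to recognize the correct column. Against such rules we use independent votes at first, and then concentrate on one competitor.

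**Proof of the lower bound on $\mathrm{err}$:** Draw the first $t\le T$ rows from the independent process. Let $\pi_1\ge\pi_2\ge\dots\ge\pi_n$ be the resulting posterior probabilities of the labels, with ties ordered by label. The posterior of a label is proportional to $(q/p)^2$ raised to its column sum, so the Bayes rule for these rows is a scoring rule. Thus Lemma 10 bounds $\mathrm E[1-\pi_1]$ from below.

Pair the labels of ranks $1$ and $2$, those of ranks $3$ and $4$, and so on. In each remaining row, independently, exactly one label receives a vote: $y$ with probability $q$, and its partner with probability $p$. If $y$ has no partner, the remaining rows are error-free. This is a vote process.

Fix the first $t$ rows and the pair of ranks $2j-1$ and $2j$. On every continuation, a rule misses at least one of these two labels. By Eq. (10), the pair contributes at least $c\,\pi_{2j}\kappa^{T-t}/\Lambda$ to the conditional error probability. Since $\pi_2+\pi_4+\cdots\ge(1-\pi_1)/2$, Lemmas 8 and 10 give
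$$\mathrm{err}(n,T)\ge c\Lambda^{-3}\kappa^{T-t}e^{-t\,\mathrm{KL}(a\|q)}\qquad\text{whenever }\ t\,\mathrm{KL}(a\|p)\le\ln n.\tag{12}$$

For $0\le\rho\le\rho_*$, take $a=a_{\rho/(1+\rho)}$ and let $R(\rho)=\mathrm{KL}(a\|p)$. The function $R$ is continuous and decreasing. Eq. (9) becomes
$$e^{-\mathrm{KL}(a\|q)}=e^{\rho R(\rho)}G(\rho).$$
There are three cases.

1. If $\ln n\ge TR(0)$, take $\rho=0$ and $t=T$. Eq. (12) gives $c\Lambda^{-3}\ge c\Lambda^{-3}\Psi$.
2. If $\ln n=TR(\rho)$ for some $\rho\in[0,\rho_*]$, take $t=T$. Eq. (12) gives $c\Lambda^{-3}n^\rho G(\rho)^T\ge c\Lambda^{-3}\Psi$.
3. If $\ln n\le TR(\rho_*)$, take $\rho=\rho_*$ and $t=\lfloor\ln n/R(\rho_*)\rfloor$. Since $G(\rho_*)=\kappa$ and $R(\rho_*)\le\delta\lambda\le C$, Eq. (12) gives $c\Lambda^{-3}n^{\rho_*}\kappa^T\ge c\Lambda^{-3}\Psi$.

This completes the proof of Theorem 2. □

## 6. Comparing old and new algorithms

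**Corollary 11.** *Let $\gamma\le\gamma_0$.*

1. *If $\gamma^2T\ge(\ln n)^2$, then*
$$c\Lambda^{-3}\le\frac{\mathrm{err}(n,T)}{n^{\rho_*}\kappa^T}\le C\qquad\text{and}\qquad c\Lambda^{-2}\le\frac{\mathrm{err}_{\rm sc}(n,T)}{n^{1/2}\kappa^T}\le1.$$
2. *Fix $\gamma$, and let $T\to\infty$ with $(\ln n)/T\to R$. Then $-T^{-1}\ln\mathrm{err}$ and $-T^{-1}\ln\mathrm{err}_{\rm sc}$ converge, respectively, to*
$$E(R)=\max_{0\le\rho\le\rho_*}[-\ln G(\rho)-\rho R]\qquad\text{and}\qquad E_{\rm sc}(R)=\max_{0\le\rho\le1/2}[-\ln\mu(\rho)-\rho R].$$
*Both vanish for $R\ge\delta\lambda$, and $E(R)>E_{\rm sc}(R)$ for all $0<R<\delta\lambda$.*

**Proof:** The upper bounds in part 1 are Theorems 7 and 4. We have $R(\rho_*)\ge\mathrm{KL}(\frac12\|p)=-\ln\kappa\ge2\gamma^2$, and the hypothesis gives $\ln n\le2\gamma^2T$. So case 3 above proves the first lower bound. For the second, put $x=1/2-\rho$. By Eq. (3),
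$$n^\rho\mu(\rho)^T\ge n^{1/2}\kappa^T\exp(-x\ln n+c\,x^2\gamma^2T).$$
The last factor is bounded below by a positive constant when $\gamma^2T\ge(\ln n)^2$, so Theorem 2 applies.

The limits in part 2 follow from Theorem 2, and they vanish for $R\ge\delta\lambda$ by Lemma 1. Suppose $0<R<\delta\lambda$. The derivative of $-\ln\mu$ at $0$ is $\delta\lambda$, so $E_{\rm sc}(R)$ is attained at some $\rho>0$. If $\rho\le\rho_*$, strict inequality follows from $G(\rho)<\mu(\rho)$. If $\rho>\rho_*$, it follows from $G(\rho_*)=\kappa\le\mu(\rho)$ and $\rho_*R<\rho R$. □

As $\gamma\to0$, we have $-\ln\mu(\rho)\sim8\gamma^2\rho(1-\rho)$ and $-\ln G(\rho)\sim8\gamma^2\rho/(1+\rho)$. Writing $R=8\gamma^2x$ with $0\le x\le1$, we obtain
$$\frac{E_{\rm sc}}{8\gamma^2}\to\frac{(1-x)^2}4,\qquad\frac{E}{8\gamma^2}\to\begin{cases}1/4-x/3&\text{if }x\le9/16\\(1-\sqrt x)^2&\text{if }x\ge9/16.\end{cases}$$
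At $x=1/2$ these limits are $1/16$ and $1/12$. There, if the best scoring rule achieves error $\epsilon$, then NC achieves about $\epsilon^{4/3}$. In terms of rounds, the saving is a constant factor. We have not optimized the constant in Theorem 7, and that bound improves on Theorem 4 only when $n$ is very large.

We now return to the drifting game. For binary votes and the plurality rule, with ties counted as errors, Schapire (2001) defines a value $\phi_0(\mathbf 0)$ by a recurrence in $n$ dimensions. He proves that OS guarantees training error $\phi_0(\mathbf 0)$, and that no strategy guarantees less for all $m$. Together with Theorems 2 and 4, this gives
$$c\Lambda^{-2}\Psi_{\rm sc}\le\phi_0(\mathbf 0)\le\Psi_{\rm sc}.$$
So the linear-time booster of Section 3 comes within a factor $O(1+\gamma^2T)$ of the guarantee of OS. In the setting of part 2 with $0<R<\delta\lambda$, NC improves on that guarantee by a factor exponential in $T$.

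## 7. Predicting with lists

Suppose now that the rule outputs $k<n$ labels, and errs if none of them is correct. A scoring rule outputs the $k$ labels that rank highest in Eq. (2). Lemmas 3 and 8 hold with the same proofs. Let
$$c_k=\frac{k^2}{\lfloor(k+1)^2/4\rfloor},$$
so that $c_1=1$, $c_2=2$, and $c_k\to4$.

**Theorem 12.** *Fix $n>k\ge1$ and a sufficiently small $\gamma$, and let $T\to\infty$. The optimal worst-case training error with lists of size $k$ is*
$$\exp\big(-(2\gamma^2+O(\gamma^4))T+o(T)\big)$$
*for scoring rules, and*
$$\exp\big(-(2c_k\gamma^2+O(\gamma^3))T+o(T)\big)$$
*for arbitrary rules. The constants in $O(\cdot)$ depend at most on $k$.*

**Proof:** *Scoring rules.* Theorem 4 gives the upper bound $\sqrt n\,\kappa^T$. For the lower bound, let $y$ be uniform, let $V_y\sim P_q^{\otimes T}$, and give every other label the complementary column. For complementary columns $\mathbf u$ and $\bar{\mathbf u}$, consider the $2n$ pairs $(\ell,\mathbf u)$ and $(\ell,\bar{\mathbf u})$. Among those of lowest score, choose one whose label is least favored in ties. If $(y,V_y)$ equals this pair, then $y$ ranks last and the rule errs. Since $P_q^{\otimes T}(\bar{\mathbf u})=P_p^{\otimes T}(\mathbf u)$, Eq. (10) shows that the error probability is at least $c\kappa^T/(n\Lambda)$. Finally, $-\ln\kappa=2\gamma^2+O(\gamma^4)$.

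*Arbitrary rules, upper bound.* Let $j=k+1$, $\sigma^2=\lfloor j^2/4\rfloor/j^2$ and $\eta=\delta k/(j\sigma^2)$. Then $\eta^2\sigma^2/2=2c_k\gamma^2$. For a set $I$ of $j$ labels and a row $v$, let $r$ be the average vote in $I$. For $\ell\in I$, put
$$K_{I,\ell}(v)=e^{\eta^2\sigma^2/2+\eta^3}\big(1+\eta(r-v(\ell))\big).$$
Over $\ell\in I$, the numbers $r-v(\ell)$ have mean zero. Their mean square is convex in $v$, so it is largest for binary votes, where it equals $r(1-r)\le\sigma^2$. Since $\ln(1+x)\ge x-x^2/2-|x|^3$ for $|x|\le1/2$, we get $\prod_{\ell\in I}K_{I,\ell}(v)\ge1$.

Let $\Phi_t(\ell)=\sum_{I\ni\ell}\prod_{t'\le t}K_{I,\ell}(v_{t'})$. Every set of $j$ labels contains one with $\Phi_T(\ell)\ge1$. So the rule can include in its list all labels with $\Phi_T(\ell)<1$. For the correct label $y$ and any $I\ni y$,
$$r-v(y)=-\frac{\delta k}j+\frac1j\sum_{\ell\in I\setminus\{y\}}\big[(e(\ell)-p)+(e(y)-p)\big].$$
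Thus $\Phi_t(y)$ satisfies Eq. (5) with
$$g=e^{\eta^2\sigma^2/2+\eta^3}(1-\eta^2\sigma^2)\le e^{-2c_k\gamma^2+\eta^3}.$$
By Lemma 3, the training error is at most $\binom{n-1}kg^T$.

*Arbitrary rules, lower bound.* Let $y$ be uniform on $I=\{1,\dots,j\}$, and give no votes to other labels. Let $Q$ be uniform on the rows in $\{0,1\}^j$ whose sum is $\lfloor j/2\rfloor$ or $\lceil j/2\rceil$, and let $\zeta=2(p+\delta/j)\le1$. Given $y$, draw the rows independently from
$$W_y(v)=Q(v)\big(\zeta+\eta(v(y)-r)\big)+(1-\zeta)\,\mathbf 1[v=\mathbf 0].$$
By symmetry, $v(y)-r$ has mean $0$ and variance $\sigma^2$ under $Q$. Also, $\mathrm E_Q[v(\ell)(v(y)-r)]$ equals $\sigma^2$ for $\ell=y$ and $-\sigma^2/k$ for the other $\ell\in I$. So under $W_y$, the vote for $y$ has mean $\zeta/2+\eta\sigma^2=q$, and the other votes in $I$ have mean $\zeta/2-\eta\sigma^2/k=p$. This is therefore a vote process.

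Let $W$ be given by the same formula with $\eta$ replaced by $0$. Since $\zeta=1-O(\gamma)$, the relative entropy of $W$ with respect to each $W_y$ is
$$H=-\zeta\,\mathrm E_Q\ln\Big(1+\frac\eta\zeta(v(y)-r)\Big)=2c_k\gamma^2+O(\gamma^3).$$
By the law of large numbers, a set of tables of $W^{\otimes T}$-probability at least $1/2$ satisfies $W_y^{\otimes T}(V)\ge e^{-HT-o(T)}W^{\otimes T}(V)$ for all $y\in I$. Every list omits a label of $I$. So every rule errs with probability at least
$$\frac1j\sum_V\min_{y\in I}W_y^{\otimes T}(V)\ge e^{-HT-o(T)},$$
and Lemma 8 completes the proof. □

For instance, to rule out one of three classes with very small error and a small edge, a scoring rule needs about twice as many rounds as the best rule.

## 8. Open problems

Theorem 2 leaves polylogarithmic gaps. Can the two optima be determined up to constant factors? Can the potential of the OS booster be computed exactly in time polynomial in $n$ and $T$?

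The NC algorithm must know $\gamma$. Is there an adaptive version that keeps the factor $n^{1/3+o(1)}$ for small edges?

Theorem 12 treats only a fixed number of classes and a small edge. What is the optimal dependence on $n$ for lists of a given size?

Finally, all our results concern the weak learning condition in Eq. (1). Under which of the conditions of Mukherjee and Schapire (2013) is the plurality vote optimal among all rules?

## References

Alon, N., Gonen, A., Hazan, E., & Moran, S. (2021). Boosting simple learners. In *Proceedings of the 53rd Annual ACM Symposium on Theory of Computing*.

Bressan, M., Brukhim, N., Cesa-Bianchi, N., Esposito, E., Mansour, Y., Moran, S., & Thiessen, M. (2024). Of dice and games: A theory of generalized boosting. arXiv:2412.08012.

Brukhim, N., Daniely, A., Mansour, Y., & Moran, S. (2023). Multiclass boosting: Simple and intuitive weak learning criteria. arXiv:2307.00642.

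Darroch, J. N. (1964). On the distribution of the number of successes in independent trials. *Annals of Mathematical Statistics, 35:3*, 1317–1321.

Freund, Y. (1995). Boosting a weak learning algorithm by majority. *Information and Computation, 121:2*, 256–285.

Gallager, R. G. (1965). A simple derivation of the coding theorem and some applications. *IEEE Transactions on Information Theory, 11:1*, 3–18.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association, 58:301*, 13–30.

Mukherjee, I. & Schapire, R. E. (2013). A theory of multiclass boosting. *Journal of Machine Learning Research, 14*, 437–497.

Schapire, R. E. (2001). Drifting games. *Machine Learning, 43:3*, 265–291.

Schapire, R. E. & Singer, Y. (1999). Improved boosting algorithms using confidence-rated predictions. *Machine Learning, 37:3*, 297–336.

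Shannon, C. E., Gallager, R. G., & Berlekamp, E. R. (1967). Lower bounds to error probability for coding on discrete memoryless channels. I. *Information and Control, 10:1*, 65–103.

Wang, Z. & Kohn, R. V. (2022). A new approach to drifting games, based on asymptotically optimal potentials. arXiv:2207.11405.

Yamamoto, H. & Itoh, K. (1979). Asymptotic performance of a modified Schalkwijk–Barron scheme for channels with noiseless feedback. *IEEE Transactions on Information Theory, 25:6*, 729–733.

Zou, X. & Xu, J. (2026). Factorized AdaBoost.MH achieves the same convergence rate as AdaBoost.MH. arXiv:2608.01091.
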